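# Optimal rates of the limited-memory common-directions method on smooth convex problems: a short proof from its two stopping conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee, Wang, and Lin proved that their limited-memory common-directions method attains the optimal first-order rates on smooth convex and strongly convex problems that have a minimizer, provided that every subspace step meets a sufficient-decrease condition and an approximate orthogonality condition. We give a short, self-contained proof of this theorem with its original constants and with tolerances of either sign. The formula for the momentum update says that a certain quadratic function has zero gradient, so this function is constant. The two stopping conditions bound it from above at the momentum point, and convexity bounds it from below at a minimizer. Comparing the two bounds gives the classical potential inequality in both cases at once. No estimate sequence is built, and the identity that a direct potential proof must check in the strongly convex case is replaced by one differentiation and one binomial square.

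**Keywords** Convex optimization · Acceleration · Subspace method · Potential function

**Mathematics Subject Classification** 90C25 · 90C30 · 65K05

## 1 Introduction

The problem of interest is

$$\min_{w\in\mathbf R^n}\quad f(w), \tag{1}$$

where $f$ has a $\rho$-Lipschitz gradient, is $\sigma$-strongly convex for some $\sigma\ge0$, and attains its minimum. The limited-memory common-directions method of Lee, Wang, and Lin [8] moves from $w_k$ to an approximate minimizer of $f$ on a low-dimensional affine subspace through $w_k$. Their main result [8, Theorem 1] assumes that each new iterate meets two stopping conditions. Its conclusion is that the objective error is $O((1-\sqrt{\sigma/\rho})^k)$ if $\sigma>0$, and $O(1/k^2)$ if $\sigma=0$ and the weighted sums of the tolerances are bounded above. These orders are optimal for first-order methods [9].

This paper proves the same theorem by a simpler argument. The algebra in potential-function proofs comes from expanding the distance between a momentum point and the minimizer. However, once convexity has been applied, the inequality that remains does not depend on where the minimizer is. We may therefore check it at a point of our choice. At the current momentum point, one of its three terms vanishes, and the other two are made of exactly the quantities that the stopping conditions control.

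### 1.1 Related work and our contributions

The proof in [8] uses Nesterov's estimate sequences [9, Sect. 2.2]. It constructs quadratic functions recursively, bounds them from above, identifies their minimizers, and bounds their minima from below by separate inductions for $\sigma>0$ and $\sigma=0$. Nesterov, Gasnikov, Guminov, and Dvurechensky [10] analyze line-search methods in a similar way.

Potential functions offer a shorter route; see [2] for a survey and [12] for their equivalence with estimate sequences. Karimi and Vavasis [6] analyze subspace steps on strongly convex problems with a potential and the ball-intersection lemma of geometric descent [4]. Hinder, Sidford, and Sohoni [5, Lemma 1] give a direct one-step calculation for all $\sigma\ge0$ and apply it to inexact line searches. Recently, Kuruzov, Dorofeev, and Gasnikov [7, Lemma 3.3] gave a compact version for inexact subspace steps with $\sigma>0$. The calculations in [5, 7] adapt readily to the theorem of [8]. They yield the simplest earlier proof that we know, so we use them as the benchmark.

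Our ingredients are classical. The potential is the one used in those works, and the estimate of the weights $\alpha_k$ is Nesterov's [9]. The constancy of our quadratic function is the fact behind the canonical form of an estimate sequence [9, Lemma 2.2.3]. It is also the equality case of the three-point inequality for proximal steps used in [1, 11]. The square that we expand appears, under exact orthogonality, as a Pythagorean step in [6, Eq. (20)].

Our contribution is to obtain the potential inequality by evaluating this constant at the *current* momentum point. The customary choices are the point where the gradient is taken [9] and the *next* momentum point [1, 8, 10]. When $\sigma>0$, both require expanding squares that contain the weights and then recombining their terms. Our choice removes that calculation, and we have not seen it used for this purpose.

### 1.2 Notations and assumptions

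The norm is Euclidean, and empty sums are zero.

**Assumption 1** The function $f$ has a minimizer, its gradient is $\rho$-Lipschitz continuous with $\rho>0$, and for some $\sigma\ge0$,

$$f(x)\ge f(w)+\nabla f(w)^\top(x-w)+\frac\sigma2\|x-w\|^2,\quad\forall x,w\in\mathbf R^n. \tag{2}$$

Adding (2) to its version with $x$ and $w$ exchanged shows that $\sigma\le\rho$. We fix an arbitrary minimizer $w^*$, put $f^*:=f(w^*)$, and call $w$ $\epsilon$-accurate if $f(w)-f^*\le\epsilon$. For the iterate $w_k$, we write

$$g_k:=\nabla f(w_k),\qquad q_k(x):=g_k^\top(x-w_k)+\frac\sigma2\|x-w_k\|^2. \tag{3}$$

### 1.3 Organization

Section 2 recalls the method and states the theorem. Section 3 compares our argument with the earlier ones, and Sect. 4 concludes. The Appendix contains the complete proof, which uses none of the cited results.

## 2 The method and its optimal convergence rates

The outer iteration of [8] is as follows.

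> **Algorithm 1:** Limited-memory common-directions method [8]
>
> Start from any $w_0\in\mathbf R^n$. For $k=0,1,\dots$:
>
> 1. Choose a dimension $m$ and a linear map $G:\mathbf R^m\to\mathbf R^n$.
> 2. Find an approximate minimizer $t_k$ of $t\mapsto f(w_k+G(t))$.
> 3. Set $w_{k+1}=w_k+G(t_k)$.

The accuracy required in step 2 is expressed through momentum points $v_k$. Put $v_0:=w_0$, and let $\gamma_0:=\sigma$ if $\sigma>0$ and $\gamma_0:=\rho$ if $\sigma=0$. For $k\ge0$, define $\alpha_k>0$, $\gamma_{k+1}$, and $v_{k+1}$ by

$$\gamma_{k+1}=(1-\alpha_k)\gamma_k+\alpha_k\sigma=\rho\alpha_k^2, \tag{4}$$

$$\gamma_{k+1}v_{k+1}=(1-\alpha_k)\gamma_kv_k+\alpha_k\sigma w_k-\alpha_kg_k. \tag{5}$$

These are the sequences of [8, Eqs. (7)–(9)]. They are well defined: if $\gamma_k>0$, the quadratic equation for $\alpha_k$ has exactly one positive root, and then $\gamma_{k+1}>0$. In the two cases, (4) gives

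$$\gamma_k=\sigma,\quad \alpha_k=\sqrt{\sigma/\rho}\le1\qquad\text{if }\sigma>0, \tag{6}$$

$$\alpha_k^2=(1-\alpha_k)\alpha_{k-1}^2,\quad\text{with }\alpha_{-1}:=1,\qquad\text{if }\sigma=0. \tag{7}$$

In the notation (3), the stopping conditions [8, Eqs. (15) and (17)] are

$$f(w_{k+1})\le f(w_k)-\frac1{2\rho}\|g_k\|^2, \tag{8}$$

$$q_{k+1}(v_{k+1})\ge-\psi_{k+1}, \tag{9}$$

where the tolerances $\psi_k$ are zero if $\sigma>0$.

To see why they are natural, suppose that the image of $G$ contains $g_k$ and $v_{k+1}-w_k$. An exact minimizer on the subspace is at least as good as $w_k-g_k/\rho$, and the gradient there is orthogonal to $v_{k+1}-w_{k+1}$. It therefore meets both conditions with zero tolerance. Inexact solutions are discussed in [8, Propositions 1 and 2].

We measure progress by the standard potential

$$E_k:=f(w_k)-f^*+\frac{\gamma_k}2\|v_k-w^*\|^2. \tag{10}$$

In particular, $E_0=f(w_0)-f^*+\frac{\gamma_0}2\|w_0-w^*\|^2$.

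**Theorem 1** *Let Assumption 1 hold, and let the iterates of Algorithm 1 satisfy (8) and (9) for every $k\ge0$.*

1. *If $\sigma>0$ and all tolerances are zero, then for every $k\ge0$,*

$$f(w_k)-f^*\le E_k\le\left(1-\sqrt{\frac\sigma\rho}\right)^kE_0. \tag{11}$$

   *Hence $O(\sqrt{\rho/\sigma}\log(1/\epsilon))$ iterations give an $\epsilon$-accurate point.*

2. *If $\sigma=0$ and $\psi_1,\psi_2,\dots$ are real numbers of any sign, then for every $k\ge0$,*

$$f(w_k)-f^*\le E_k\le\frac{4B_k}{(k+2)^2}\le\frac{4B_k}{(k+1)^2},\qquad B_k:=E_0+\sum_{i=1}^{k-1}\frac{\psi_i}{\alpha_i}. \tag{12}$$

   *If the partial sums of $\sum_i\psi_i/\alpha_i$ are bounded above, then $O(1/\sqrt\epsilon)$ iterations give an $\epsilon$-accurate point.*

The outermost inequalities in (11) and (12) are exactly the bounds (16) and (18) of [8], so this statement contains [8, Theorem 1] in full. The intermediate bounds are the usual by-products of a potential argument.

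The proof rests on the function

$$D_k(x):=\frac{\gamma_{k+1}}2\|x-v_{k+1}\|^2-(1-\alpha_k)\frac{\gamma_k}2\|x-v_k\|^2-\alpha_kq_k(x). \tag{13}$$

At $x=w^*$, its first two terms are the distance part of $E_{k+1}-(1-\alpha_k)E_k$, and its third term is what (2) controls. The definitions (4) and (5) say that $\nabla D_k\equiv0$, so we can compute $D_k(v_k)$ in place of $D_k(w^*)$.

## 3 Comparison with existing proofs

Any proof through the potential (10) consists of a one-step inequality and a scalar recursion. The recursion is routine, so we compare the one-step inequalities.

Consider first the direct calculation of [5, 7] for $\sigma>0$. Write $a=v_k-w^*$, $b=w_k-w^*$, $g=g_k$, and $\alpha=\alpha_k$. Written out, it is the identity

$$\begin{aligned}\frac\sigma2\Big\|(1-\alpha)a+\alpha b-\frac\alpha\sigma g\Big\|^2={}&(1-\alpha)\frac\sigma2\|a\|^2+\alpha\Big(\frac\sigma2\|b\|^2-g^\top b\Big)+\frac{\alpha^2}{2\sigma}\|g\|^2\\&-\alpha(1-\alpha)\Big(g^\top(a-b)+\frac\sigma2\|a-b\|^2\Big).\end{aligned} \tag{14}$$

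One has to find this regrouping and then match the coefficients of six inner products, each depending on $\alpha$. The case $\sigma=0$ needs either a second calculation or the more general parametrization of [5].

For every $\sigma\ge0$, the only square expanded in our proof is

$$\|g_k+\sigma(v_k-w_k)\|^2=\|g_k\|^2+2\sigma q_k(v_k). \tag{15}$$

This is the binomial formula together with the definition of $q_k$. It contains none of $w^*$, $\alpha_k$, or $\gamma_k$, and nothing in it has to cancel. The price is one differentiation of (13), which returns the definitions (4) and (5). Table 1 summarizes the comparison.

**Table 1** Work needed for the one-step inequality

| Argument | Cases | Auxiliary objects | Quadratic algebra |
|---|---|---|---|
| [8, Appendix A.1] | $\sigma>0$ and $\sigma=0$ separately | Estimate sequence and its minima | Two squares and an inner product recombined; a second calculation for $\sigma=0$ |
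| [6, Theorem 1] | $\sigma>0$, exact steps | Two balls and an enclosing ball | A square, a Pythagorean step, and a ball-intersection lemma |
| [5, Lemma 1] | $\sigma\ge0$ | An intermediate point | A square, the norm of a convex combination, and a split inner product |
| [7, Lemma 3.3] | $\sigma>0$ | None | Identity (14) |
| This paper | $\sigma\ge0$ | One constant function | Binomial formula (15) |

The gain lies in finding and verifying the one-step inequality. We combine the same three hypotheses with the same weights as the direct calculation, so the two proofs tie under measures that only count hypotheses and residual terms [3]. For $\sigma=0$ alone, the direct calculation is already a single square. Our argument brings the whole theorem, including the strongly convex case, down to that level.

## 4 Conclusions

Under Assumption 1 and the two stopping conditions, both convergence bounds of [8, Theorem 1] follow from evaluating one constant function at two points. Convexity enters only at the minimizer, and the stopping conditions enter only at the momentum point. The proof never refers to the subspaces, so it applies to any sequence of iterates that satisfies (8) and (9).

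## A Proofs

### A.1 Proof of Theorem 1

*Proof* Put $\psi_0:=0$. Since $v_0=w_0$, we have $q_0(v_0)=0$. Together with (9), this gives $q_k(v_k)\ge-\psi_k$ for every $k\ge0$.

**I. One Constant, Evaluated Twice:**

Fix $k\ge0$. Differentiating (13) gives

$$\nabla D_k(x)=\gamma_{k+1}(x-v_{k+1})-(1-\alpha_k)\gamma_k(x-v_k)-\alpha_k\big(g_k+\sigma(x-w_k)\big)=0, \tag{16}$$

because the terms in $x$ cancel by (4) and the others by (5). Hence $D_k(w^*)=D_k(v_k)$.

At $x=v_k$, (16) reads $\gamma_{k+1}(v_k-v_{k+1})=\alpha_k\big(g_k+\sigma(v_k-w_k)\big)$. Since $\gamma_{k+1}=\rho\alpha_k^2$,

$$\begin{aligned}D_k(v_k)&=\frac1{2\rho}\|g_k+\sigma(v_k-w_k)\|^2-\alpha_kq_k(v_k)\\&=\frac1{2\rho}\|g_k\|^2-\Big(\alpha_k-\frac\sigma\rho\Big)q_k(v_k)\\&\le f(w_k)-f(w_{k+1})+\alpha_k\psi_k.\end{aligned} \tag{17}$$

The second line is the binomial formula (15). The third uses (8) and $q_k(v_k)\ge-\psi_k$; when $\sigma>0$, it also uses $\psi_k=0$ and $\alpha_k\ge\sigma/\rho$ from (6).

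At $x=w^*$, (2) gives $-q_k(w^*)\ge f(w_k)-f^*$, so

$$D_k(w^*)\ge\frac{\gamma_{k+1}}2\|v_{k+1}-w^*\|^2-(1-\alpha_k)\frac{\gamma_k}2\|v_k-w^*\|^2+\alpha_k\big(f(w_k)-f^*\big). \tag{18}$$

Comparing (17) with (18) yields

$$E_{k+1}\le(1-\alpha_k)E_k+\alpha_k\psi_k. \tag{19}$$

**II. The Two Rates:**

If $\sigma>0$, then (19) and (6) give (11). Its right-hand side is at most $E_0\exp(-k\sqrt{\sigma/\rho})$, which gives the iteration count.

Now let $\sigma=0$. By (7), $\alpha_k<1$ and

$$\alpha_k=\alpha_{k-1}\sqrt{1-\alpha_k}\le\alpha_{k-1}(1-\alpha_k/2).$$

Dividing by $\alpha_k\alpha_{k-1}$ shows that $1/\alpha_k\ge1/\alpha_{k-1}+1/2$, so $1/\alpha_{k-1}\ge(k+2)/2$ for all $k\ge0$. Again by (7), dividing (19) by $\alpha_k^2$ gives

$$\frac{E_{k+1}}{\alpha_k^2}\le\frac{E_k}{\alpha_{k-1}^2}+\frac{\psi_k}{\alpha_k}.$$

Summing these inequalities and using $E_k\ge0$, we obtain

$$0\le\frac{(k+2)^2}4E_k\le\frac{E_k}{\alpha_{k-1}^2}\le E_0+\sum_{i=1}^{k-1}\frac{\psi_i}{\alpha_i}=B_k.$$

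In particular, $B_k\ge0$ whatever the signs of the tolerances, and (12) follows. If the partial sums are bounded above, then $B_k\le B$ for some constant $B$, and $w_k$ is $\epsilon$-accurate for all $k\ge2\sqrt{B/\epsilon}$. □
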